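# Sketch & Project Methods with Capped Sampling: Sharp Momentum Thresholds & Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much heavy ball momentum the *Sketch & Project* method for linear feasibility can carry when its constraints are drawn by a capped sampling rule. Capped rules lie between uniform sampling and max-distance sampling. With orthogonal projections, both of these extremes converge linearly on every consistent system for every momentum parameter $\gamma<1/2$. We show that capped rules do not. If the cap gives weight $\theta\in[4/9,1)$ to the largest sketched loss, the exact threshold for mean-square convergence is $\sqrt\theta/2$, which is $1/\sqrt8$ for the standard choice $\theta=1/2$. If the cap is built from samples of fixed size, or if constraints are drawn in proportion to a positive power of their losses, the exact threshold is $(5-\sqrt{17})/4$. Below these thresholds we prove a global linear rate. Above them we construct strictly feasible systems on which the expected distance to the feasible region grows exponentially. The results extend to all projection parameters $1\le\delta<2$.

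## 1 Introduction

This paper concerns projection methods for finding a point $x\in\mathbb R^n$ with

$$Ax\le b. \tag{1}$$

The relaxation method [1, 14] projects onto the farthest half-space, and the randomized method of Leventhal and Lewis [11] projects onto a random one. There are two common compromises. *Greedy sampling* [4] takes the farthest half-space in a random sample. *Capped sampling* [2, 7] draws at random among the constraints whose loss exceeds a cap.

Morshed and Noor-E-Alam [13] brought both into the *Sketch & Project* framework [8] for problem (1). They introduced a larger family of capped rules and added Polyak's momentum [16]. Their analysis treats all sampling rules alike, through two spectral constants. Their experiments favor a momentum parameter between $0.3$ and $0.4$.

We ask: *does the way a rule is made greedy change the amount of momentum it can carry?* It does. Capping lowers the safe range below that of both uniform and max-distance sampling, and we compute the new range exactly for the commonly used capped rules.

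### 1.1 Outline

Section 2 reviews earlier work and lists our contributions. Sections 3–5 fix the setting, the algorithm and the sampling rules. Section 6 states the results and Section 7 concludes. Appendix A contains two preliminary lemmas, and Appendix B contains the main proofs.

### 1.2 Notation

The feasible region is $\mathcal X$, and $d(x)$ is the distance from $x$ to $\mathcal X$. We write $z^+=\max\{z,0\}$. The projection parameter is $\delta\in(0,2)$, the momentum parameter is $\gamma\in[0,1)$, and

$$\beta=\frac{\delta}{1-\gamma}.$$

## 2 Preliminaries & Our Contributions

**Capped sampling with momentum.** For capped rules, the linear rates in [13] need $\gamma=O(\mu_1)$, where the error bound constant $\mu_1$ tends to zero on ill-conditioned systems. For linear equations, Su, Han, Zeng and Xie [18] prove a linear rate for the rule of Bai and Wu [2] with momentum. At $\delta=1$ their hypothesis forces $\gamma<\lambda^+_{\min}(A^TA)/\|A\|_F^2$, which is at most $1/\operatorname{rank}A$. A Cesàro bound in [13, Section 6.3] is stated on the matrix-independent range $\delta<2(1-\gamma)$. We show that it fails for capped rules.

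**Heavy ball momentum.** The range $\delta<2(1-\gamma)$ is familiar for convex objectives and fixed sampling distributions [5, 12]. Our convergence proof uses the extrapolated iterate from those papers. It also compares consecutive iterates, in the spirit of the off-by-one constraint of [10]. The curve $\delta(1+\gamma)=2(1-\gamma)^2$ that appears below is a limiting case of the sufficient condition of Ugrinovskii, Petersen and Shames [19, Theorem 3] for sector-bounded gradients.

**Non-convergence.** For smooth strongly convex functions, cycles of the heavy ball method are constructed in [6, 10], and an exact convergence criterion is given in [15]. There the gradients are deterministic. Here the constraint is drawn by a prescribed random rule, and only the system can be designed. Coleman [3] reports experiments in which aggressive residual-based sampling destabilizes a different method, asynchronous Kaczmarz.

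### 2.1 Summary of Our Contributions

**Global linear rate.** Capped rules converge linearly on a momentum range that does not depend on the system (Theorem 6.1).

**Sharp thresholds.** This range cannot be enlarged for the capped and proportional rules in Table 1, even though they are randomized (Theorems 6.3 and 6.4). This is the main result.

**Cesàro average.** Averaging does not restore convergence (Corollary 6.5).

*Table 1. Momentum thresholds for $\delta=1$. The first line is included for comparison.*

| Sampling rule | Threshold |
|---|---|
| Uniform, greedy, max-distance | at least $1/2$ |
| Capped, weight $\theta\in[4/9,1)$ on the largest loss | exactly $\sqrt\theta/2$ |
| Bai–Wu rule ($\theta=1/2$) | exactly $1/\sqrt8\approx0.354$ |
| Greedy capped, fixed sample sizes | exactly $(5-\sqrt{17})/4\approx0.219$ |
| Proportional to a positive power of the loss | exactly $(5-\sqrt{17})/4$ |

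## 3 Technical Tools

### 3.1 Assumptions

The method of [13] uses a matrix $B\succ0$ and nonnegative sketching vectors $S_1,\dots,S_q$ with $A^TS_i\ne0$. We assume that (1) is consistent and that the sketched inequalities $S_i^TAx\le S_i^Tb$ define $\mathcal X$.

After the substitution $x\mapsto B^{1/2}x$ and a normalization, these become $q$ inequalities $a_i^Tx\le b_i$ with $\|a_i\|=1$, and the $B$-norm becomes the Euclidean norm. We work in these coordinates. All our examples have $B=I$ and coordinate sketches.

### 3.2 Function $f(x)$

Let $r_i(x)=(a_i^Tx-b_i)^+$, so that $r_i(x)\le d(x)$. The *sketched losses* are $f_i=r_i^2/2$. Their maximum is $f_{\max}$ and their mean is $\bar f$. A rule that draws index $i$ with probability $p_i(x)$ has expected loss $f(x)=\sum_ip_i(x)f_i(x)$.

## 4 Algorithm

We study the *Adaptive Sketch & Project method with Momentum* (ASPM) of [13].

> **ASPM.** Choose $x_0$ and set $x_{-1}=x_0$. For $k=0,1,\dots$, draw $i_k$ by the sampling rule and set
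> $$g_k=r_{i_k}(x_k)\,a_{i_k},\qquad x_{k+1}=x_k-\delta g_k+\gamma(x_k-x_{k-1}). \tag{2}$$

**Definition 4.1.** Fix a rule and $\delta$. A value $\gamma$ is *safe* if $\mathbb E\,d(x_k)^2\to0$ for every consistent system and every $x_0$. The *momentum threshold* $\gamma^*$ is the supremum of all $\bar\gamma$ such that every $\gamma\in[0,\bar\gamma)$ is safe.

## 5 Sampling Rules

At a feasible point the choice of index does not matter, so we describe the rules at infeasible points.

### 5.1 Greedy Sampling

A *rank rule* sorts the losses in decreasing order and picks the $j$th with a fixed probability $\pi_j$, where $\pi_1\ge\dots\ge\pi_q$. The greedy rule $\mathcal G(\tau)$ picks the largest loss in a uniform sample of size $\tau$. It is the rank rule with $\pi_j=\binom{q-j}{\tau-1}/\binom q\tau$. The cases $\tau=1$ and $\tau=q$ are uniform and max-distance sampling. The expected loss $F_\tau$ of $\mathcal G(\tau)$ satisfies

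$$\bar f\le F_\tau\le\min\{f_{\max},\tau\bar f\},\qquad F_q=f_{\max}.$$

### 5.2 Capped Sampling

**Definition 5.1.** Fix constants $\theta\in[0,1)$, $\tau\ge1$ and $s\ge0$, independent of the system. A *capped rule of level $\theta$* uses a cap $C(x)$ with

$$\theta f_{\max}\le C\le\min\{f_{\max},\ \theta f_{\max}+\tau\bar f\}.$$

It draws from $\mathcal W=\{i:f_i>0,\ f_i\ge C\}$ with probabilities proportional to $f_i^s$.

The greedy capped rule of [13, Section 5.3] has cap $\theta'F_{\tau_1}+(1-\theta')F_{\tau_2}$. It leaves the distribution on $\mathcal W$ open, and the natural choices are $s=0$ and $s=1$. The definition covers the following cases.

- For $\tau_1=q$, fixed $\tau_2$ and $\theta'<1$, the level is $\theta'$. On unit rows, the Bai–Wu rule has $\theta'=1/2$ and $\tau_2=s=1$.
- For fixed $\tau_1$ and $\tau_2$, the level is $0$.
- The choice $C=0$ has level $0$. It gives the inequality versions of the proportional rule [7] and of Steinerberger's weighted rule [17].

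### 5.3 Two Properties of a Rule

Let $p^k$ be the law of $i_k$ given the past, and put $\phi_k=\sum_ip_i^kr_i(x_k)^2$. We use the conditions

$$\phi_k\ge\mu\,d(x_k)^2\qquad(k\ge0), \tag{3}$$

$$\sum_ip_i^k\,r_i(x_{k-1})^2\le\kappa^2\phi_{k-1}\qquad(k\ge1). \tag{4}$$

**Lemma 5.2.** Rank rules and capped rules satisfy (3) for some $\mu>0$ depending on the system. Rank rules satisfy (4) with $\kappa=1$. Capped rules of level $\theta>0$ satisfy (4) with $\kappa=1/\sqrt\theta$.

*Proof.* Under these rules a larger loss never has a smaller probability. Hence $f\ge\bar f$, and Hoffman's bound (Lemma A.1) gives (3). For a rank rule, (4) is the rearrangement inequality. For a capped rule, the left side of (4) is at most $\max_ir_i(x_{k-1})^2\le\phi_{k-1}/\theta$. ∎

## 6 Main Results

### 6.1 Convergence Results

**Theorem 6.1.** Suppose that (3) holds with $\mu>0$. Let $\kappa\ge1$ be such that either

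(a) condition (4) holds, or

(b) $\kappa=1+\beta$.

If $\eta=2-\delta-2\kappa\gamma$ is positive, then

$$\mathbb E\,d(x_k)^2\le\frac{10}{1-\gamma}\,\rho^k\,d(x_0)^2,\qquad \rho=1-\frac\eta2\min\Big\{\beta\mu,\ \frac{1-\gamma}4\Big\}.$$

*Proof.* See Appendix B.1. ∎

In case (b), the condition $\eta>0$ reads $\delta(1+\gamma)<2(1-\gamma)^2$. Equivalently,

$$\gamma<\gamma_0:=\frac{4+\delta-\sqrt{\delta^2+16\delta}}4 .$$

Thus every rule satisfying (3), even an adversarial one, has threshold at least $\gamma_0$.

### 6.2 Divergence Results

**Definition 6.2.** A *profile* is a symmetric, nonnegative, finitely supported sequence $(\sigma_j)_{j\in\mathbb Z}$ with $\sigma_0=1$, $\sigma_1>0$ and $\sum_j\sigma_j\cos j\omega\ge0$ for all real $\omega$. We write $\Sigma(z)=\sum_j\sigma_jz^{|j|}$.

**Theorem 6.3.** Let $1\le\delta<2$, $0\le\theta<1$ and $0<\gamma<1$, with $\gamma\ne\delta-1$. Suppose that some profile satisfies

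$$\beta\,\Sigma(\gamma)>2\qquad\text{and}\qquad\Sigma(\gamma)>\sqrt\theta\,\Sigma(1). \tag{5}$$

Then there are a dimension $n$, a point $x_0\in\mathbb R^n$ and constants $c_*>0$, $\Lambda>1$ with the following property. For every capped rule of level $\theta$ and every $\varepsilon\in(0,1)$, there is a strictly feasible system $Ax\le0$ with unit rows on which

$$\mathbb P\big(d(x_j)\ge c_*\Lambda^j\text{ for all }j\le k\big)\ge(1-\varepsilon)^k\qquad(k\ge0).$$

In particular, for any prescribed $\ell>0$, there is such a system on which $\mathbb E\,d(x_k)^\ell$ grows exponentially.

*Proof.* See Appendix B.2. ∎

Informally, the constraints wait in a queue, and the profile gives the correlations between nearby ones. Each projection reduces the residual of the next constraint but leaves it above the cap. The next projection then pushes in a direction in which the iterate is already moving. The first inequality in (5) makes the resulting wave grow, and the second keeps it above the cap. The proof closes the queue into a finite ring and makes the random rule follow it.

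**Theorem 6.4.** Let $1\le\delta<2$ and $\theta_1=4/(2+\delta)^2$. The momentum threshold of any capped rule of level $\theta$ satisfies the following.

1. If $\theta_1\le\theta<1$, then $\gamma^*=\sqrt\theta\,(1-\delta/2)$.
2. If $\theta=0$, then $\gamma^*=\gamma_0$.
3. If $0<\theta<\theta_1$, then
$$\max\{\gamma_0,\ \sqrt\theta(1-\delta/2)\}\le\gamma^*\le\frac{2-\delta}{2+\delta},$$
and $\gamma^*\to\gamma_0$ as $\theta\to0$.

In cases 1 and 2, no $\gamma\in(\gamma^*,1)\setminus\{\delta-1\}$ is safe.

*Proof.* See Appendix B.3. ∎

The exact thresholds depend on neither $s$ nor $\tau$. For example, sampling in proportion to $f_i^s$ tends to max-distance sampling as $s\to\infty$. Yet its threshold equals the adversarial value $\gamma_0$ for every finite $s>0$.

### 6.3 Cesàro Average

**Corollary 6.5.** In Theorem 6.3 the system can be chosen so that $\mathbb E f(\tilde x_k)$ is unbounded, where $\tilde x_k=\frac1{k+1}\sum_{j=0}^kx_j$.

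*Proof.* See Appendix B.4. ∎

**Remark 6.6.** By Appendix B.3, the corollary applies to $\delta=1$, $\theta=1/2$, $\gamma=0.4$. These values satisfy $\delta<2(1-\gamma)$, so the $O(1/k)$ bound in [13, Section 6.3] does not hold for capped rules. Its proof treats $\mathbb E\nabla f_i$ as a subgradient of a convex function $f$. This is valid for rank rules, where $f$ is a maximum of fixed weighted sums of the $f_i$, but not for capped rules.

### 6.4 Special Cases

**Greedy randomized Kaczmarz for equations.** Write a consistent system $Ax=b$ as pairs of inequalities. For unnormalized rows, the Bai–Wu cap is

$$\tfrac12f_{\max}+\tfrac12\sum_i\frac{\|a_i\|^2}{\|A\|_F^2}f_i,$$

where $f_i$ is half the squared distance to the $i$th hyperplane. Regard one realization of the indices as a deterministic rule. It satisfies (3) with $\mu=\lambda^+_{\min}(A^TA)/\|A\|_F^2$ and (4) with $\kappa=\sqrt2$. For $\delta=1$, Theorem 6.1 therefore gives linear convergence of *every realization* for all $\gamma<1/\sqrt8$. This replaces the matrix-dependent range of [18] by an absolute one.

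**Square systems.** The Bai–Wu rule draws from $\mathcal W$ in proportion to $\|a_i\|^2f_i$. Multiplying a unit row by $\sqrt R$ therefore has the same effect as repeating it $R$ times. For the inequality version of this rule, the system in Appendix B.2 can be taken square and nonsingular.

**Capping by rank.** Drawing uniformly among a prescribed number of the largest losses is a rank rule. It keeps the full range $\gamma<1-\delta/2$.

## 7 Conclusions

Capping by the value of the loss reduces the safe momentum range. For $\delta=1$ and $\theta=1/2$, the threshold $0.354$ lies inside the interval favored by the experiments of [13]. Our examples use very uneven row multiplicities, so they do not conflict with those experiments.

We have not determined the exact threshold for $0<\theta<\theta_1$, for $\delta<1$, or for systems consisting only of equations. Theorem 6.3 gives divergence of moments, and growth with high probability over any prescribed horizon. Whether a fixed system can make these rules diverge with positive probability just above the threshold remains open.

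## Appendix A Preliminary Results

**Lemma A.1** (Hoffman [9]). For every consistent system there is $\mu>0$ such that $\frac1q\sum_ir_i(x)^2\ge\mu\,d(x)^2$ for all $x$.

Now let $b=0$. Write $G_{ij}=a_i^Ta_j$, and call $e_j(k)=a_j^Tx_k$ the *residual* of row $j$. Step $k$ is a *hit of size $w_k$ on row $i_k$* if $g_k=w_ka_{i_k}$ in the update (2). Put

$$h_l=\beta(1-\gamma^l),\qquad\text{so that}\qquad h_0=0,\quad h_{l+1}=\gamma h_l+\delta,\quad 0\le h_l\le\beta.$$

**Lemma A.2.** For any sequence of hits,

$$e_j(k+1)=(1+\gamma)e_j(k)-\gamma e_j(k-1)-\delta G_{ji_k}w_k, \tag{6}$$

$$e_j(k)=e_j(0)-\sum_{l<k}h_{k-l}\,G_{ji_l}w_l. \tag{7}$$

Every positive definite $G$ with unit diagonal, together with any initial residual vector, is realized by linearly independent unit rows and some $x_0$.

*Proof.* Taking the inner product of (2) with $a_j$ gives (6), and (7) follows by induction. For the last claim, use the rows of $G^{1/2}$. ∎

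## Appendix B Proofs

### B.1 Proof of Theorem 6.1

Since $\eta>0$ and $\kappa\ge1$, we have $\kappa\gamma<1$ and $\beta<2$. Also $\eta<2$. Put $v_k=x_k-x_{k-1}$ and $z_k=x_k+\frac\gamma{1-\gamma}v_k$, so that $z_{k+1}=z_k-\beta g_k$. Define

$$\Phi_k=\mathbb E\phi_k=\mathbb E\|g_k\|^2,\qquad D_k=\frac{(1-\gamma)^2}\delta\,\mathbb E\,d(z_k)^2.$$

Every $y\in\mathcal X$ satisfies $\langle g_k,x_k-y\rangle\ge\|g_k\|^2$. Taking $y$ to be the projection of $z_k$ onto $\mathcal X$ and expanding $\|z_{k+1}-y\|^2$ gives

$$D_{k+1}\le D_k-(2-2\gamma-\delta)\Phi_k-2\gamma\,\mathbb E\langle g_k,v_k\rangle. \tag{8}$$

Set $\Phi_{-1}=U_0=\Phi_0$ and $U_{k+1}=\gamma U_k+\Phi_k$. By convexity, $\|v_{k+1}\|^2\le\gamma\|v_k\|^2+\beta\delta\|g_k\|^2$. Hence $\mathbb E\|v_k\|^2\le\beta\delta U_k$. Also $\Phi_{k-1}\le U_k$.

*Case (a).* We have

$$-\langle g_k,v_k\rangle\le r_{i_k}(x_k)\,r_{i_k}(x_{k-1})-r_{i_k}(x_k)^2.$$

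The inequality $2rr'\le\kappa r^2+r'^2/\kappa$ and (4) give

$$-2\,\mathbb E\langle g_k,v_k\rangle\le\kappa(\Phi_k+\Phi_{k-1})-2\Phi_k.$$

This also holds for $k=0$, because $v_0=0$. Set $V_k=D_k+\kappa\gamma\Phi_{k-1}$.

*Case (b).* We have

$$-2\,\mathbb E\langle g_k,v_k\rangle\le\beta\Phi_k+\beta^{-1}\mathbb E\|v_k\|^2\le\beta\Phi_k+\delta U_k.$$

Set $V_k=D_k+\beta\gamma U_k$, and note that $\delta+\beta\gamma=\beta$.

In both cases (8) yields $V_{k+1}\le V_k-\eta\Phi_k$, and $V_k\le D_k+U_k$.

Next, $(1-\gamma)d(z_k)\le(1-\gamma)d(x_k)+\gamma\|v_k\|$. Squaring and using convexity and (3), we get $D_k\le\Phi_k/(\beta\mu)+2U_k$. Therefore $W_k=V_k+\frac\eta2U_k$ satisfies

$$W_k\le\frac{\Phi_k}{\beta\mu}+4U_k,\qquad W_{k+1}\le W_k-\frac\eta2\big(\Phi_k+(1-\gamma)U_k\big)\le\rho W_k.$$

Since $W_0\le D_0+2d(x_0)^2$, it follows that

$$\mathbb E\,d(z_k)^2\le\Big(1+\frac{2\beta}{1-\gamma}\Big)\rho^kd(x_0)^2\le\frac5{1-\gamma}\,\rho^kd(x_0)^2.$$

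Finally, $x_k=(1-\gamma)z_k+\gamma x_{k-1}$ and $d^2$ is convex. We have $\rho\ge1-\frac{1-\gamma}4\ge\frac{2\gamma}{1+\gamma}$, so $(1-\gamma)+2\gamma/\rho\le2$. The stated bound follows by induction on $k$. ∎

### B.2 Proof of Theorem 6.3

We first construct a growing wave on infinitely many rows. We then cut it into a finite module and join modules into a ring. The last step passes from a deterministic run to the random rule.

#### Step 1: A growing wave

For a finitely supported sequence $(u_j)_{j\in\mathbb Z}$ and $\lambda\ge1$, define

$$P_k=\sum_{j\le k}\lambda^ju_j,\qquad c_k=-\delta\sum_{l\ge0}\gamma^lP_{k-1-l}.$$

These sequences satisfy

$$c_{k+1}=\gamma c_k-\delta P_k,\qquad c_{k+1}=(1+\gamma)c_k-\gamma c_{k-1}-\delta\lambda^ku_k. \tag{9}$$

If $u$ is supported in $[-H,H]$, then $c_k=0$ for $k\le-H$.

**Lemma B.1.** There are $t\in(\sqrt\theta,1)$, $\lambda>1$, $\xi\in(0,1)$, $\zeta\in(0,\gamma]$ and a symmetric sequence $u$ with $u_0=1$, supported in some $[-H,H]$, such that:

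1. every finite Toeplitz matrix $(u_{i-j})$ is $\succeq(1-\xi)I$;
2. $c_0=1$, and $\lambda^kc_{-k}<1/t$ for all $k\ge0$;
3. $c_{k+1}\le-\zeta$ and $\beta P_k\ge\zeta$ for all $k\ge0$.

*Proof.* By (5) we can fix $t$ with $\sqrt\theta<t<\Sigma(\gamma)/\Sigma(1)$. Let $\sigma$ be supported in $[-M,M]$. For an integer $L>2M$, put

$$\tilde u_j=\sigma_j-\tfrac12(\sigma_{j-L}+\sigma_{j+L}).$$

This sequence is symmetric, sums to zero and has $\tilde u_0=1$. Its Fourier transform $(1-\cos L\omega)\sum_j\sigma_j\cos j\omega$ is nonnegative, so its Toeplitz matrices are positive semidefinite. Let $\tilde P_k$ and $\tilde c_k$ be the associated sequences.

Consider

$$Q_k=\sum_{|j|\le k}\tilde u_j=\sum_{|j|\le k}\sigma_j-\sum_{|j|\le k}\sigma_{j-L}.$$

The last sum vanishes for $k<L-M$. For larger $k$, the first sum on the right equals $\Sigma(1)$. Hence $0\le Q_k\le\Sigma(1)$.

Take $\lambda=1$ for the moment. By symmetry, $\tilde P_k=-\tilde P_{-k-1}=Q_k/2$ for $k\ge0$. Thus

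$$\tilde c_{-k}=\frac\delta2\sum_{l\ge0}\gamma^lQ_{k+l}\le\frac\beta2\Sigma(1).$$

As $L\to\infty$, dominated convergence gives

$$\tilde c_0\to\frac\beta2\Sigma(\gamma)>1,\qquad \tilde c_{-1}-\tilde c_0\to\delta\sum_{l\ge0}\gamma^l\sigma_{l+1}>0.$$

Fix $L$ so large that

$$\tilde c_{-1}>\tilde c_0>1,\qquad t\,\tilde c_{-k}<\tilde c_0\quad(k\ge0).$$

For $\lambda$ near $1$, let $\xi=1/\tilde c_0$, computed with that $\lambda$. Set $u_0=1$, $u_j=\xi\tilde u_j$ for $j\ne0$, and $H=L+M$. Then claim 1 holds. Moreover, $c_k=\xi\tilde c_k$ for $k\le0$, and $P_k=\xi\tilde P_k+1-\xi$ for $k\ge0$. In particular $c_0=1$.

At $\lambda=1$ we have

$$\xi<1,\qquad c_{-1}>1,\qquad \lambda^kc_{-k}<1/t,\qquad P_k>0\qquad(k\ge0).$$

These are finitely many distinct strict inequalities, so they persist for some $\lambda>1$. This proves claim 2.

By (9) and $\delta\ge1$, we have $c_1=(1-\delta)+\gamma(1-c_{-1})<0$. Let

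$$\zeta=\min\{\gamma,\ -c_1,\ \min_{k\ge0}\beta P_k\}.$$

Claim 3 follows by induction from $c_{k+1}=\gamma c_k-(1-\gamma)\beta P_k$. ∎

#### Step 2: A module

A *module* consists of a *gate* row $0$ and *wave* rows $1,\dots,T$, where $T>H$. It is attached to an outside *entry* row $*$. For a small $\alpha>0$, its Gram entries are

$$G_{ij}=u_{i-j},\qquad G_{00}=1,\qquad G_{*0}=-\alpha,\qquad G_{*j}=\alpha^2y_j,\qquad G_{0j}=\alpha y_j'\qquad(1\le i,j\le T).$$

The numbers $y_j,y_j'$ are chosen below and vanish for $j>H$.

Let $\nu=1+\gamma-\delta$. By hypothesis, $\nu\ne0$ and $\nu\le\gamma$. Put $K=1$ if $\nu<0$, and $K=2$ if $\nu>0$.

The *model pass* is the following solution of (6). The residuals of rows $0,\dots,T$ are zero up to and including time $-K$, when the entry row receives a hit of size $1$. The gate is then hit at times $1-K,\dots,0$, and wave row $j$ is hit at time $j$. Each of these $K+T$ hits has size equal to the current residual of its row. There are no later hits.

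**Lemma B.2.** There are $y_j$, $y_j'$ and $C_0$, independent of $\alpha$ and $T$, such that the following holds for all small $\alpha$, uniformly in $T$.

1. The $K+T$ hits have positive sizes, and the hit on wave row $j$ has size $\alpha^2\lambda^j$.
2. At each of these hits, every residual in the module is less than $1/t$ times the size of the hit.
3. For $0\le j\le T$ we have $\sup_{k>j}e_j(k)<0$. For $j\ge1$ this supremum is at most $-\zeta\alpha^2\lambda^j$.
4. The sum of $\beta|G_{*i_k}|w_k$ over these hits is at most $C_0\alpha^2$.

*Proof.* By (6), $e_0(1-K)=\alpha\delta$ and $e_0(2-K)=\alpha\delta\nu$. If $K=2$, then also $e_0(1)=\alpha\delta(\nu^2-\gamma)<0$. In both cases the gate hits are fixed positive multiples of $\alpha$, and $e_0(1)$ is a fixed negative multiple of $\alpha$.

For a wave row, (7) gives $(e_j(0),e_j(1))^T=-\alpha^2Y_K\,(y_j,y_j')^T$, where

$$Y_1=\begin{pmatrix}h_1&0\\h_2&\delta h_1\end{pmatrix},\qquad Y_2=\begin{pmatrix}h_2&\delta h_1\\h_3&\delta(h_2+\nu h_1)\end{pmatrix}.$$

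The determinants are $\delta^3$ and $\delta^3(\gamma+\nu(1+\gamma))$, so $Y_K$ is invertible in the case where it is used. Choose $y_j,y_j'$ so that

$$e_j(k)=\alpha^2\lambda^jc_{k-j} \tag{10}$$

holds for $k=0,1$. For $j>H$ this gives $y_j=y_j'=0$.

If (10) holds at a time $k\in[1,T]$, the hit at that time has size $\alpha^2\lambda^kc_0=\alpha^2\lambda^k$. Comparing (6) with (9), we obtain (10) for all $0\le k\le T+1$ by induction. This proves claim 1.

For $k\ge T$, the quantity $e_j(k+1)-\gamma e_j(k)$ is constant. By (9) it equals

$$-\alpha^2\lambda^j\delta P_{T-j}\le-(1-\gamma)\zeta\alpha^2\lambda^j.$$

Together with (10) and Lemma B.1, this proves claim 3 for the wave rows.

Without the wave hits, the gate residual would keep decreasing after time $1$, because $e_0(1)<e_0(0)$. The wave hits change it by at most $\beta\alpha^3\sum_{j\le H}|y_j'|\lambda^j$. So claim 3 holds for the gate when $\alpha$ is small.

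During the gate hits, the wave residuals are $O(\alpha^2)$. At a time $k\in[1,T]$, the rows $j<k$ have negative residuals. For $j\ge k$ we have $e_j(k)/w_k=\lambda^{j-k}c_{k-j}<1/t$. This proves claim 2.

In claim 4, the gate hits contribute $O(\alpha^2)$ and the wave hits contribute $\beta\alpha^4\sum_{j\le H}|y_j|\lambda^j$. ∎

#### Step 3: A ring of modules

**Lemma B.3.** There are an ordered list of linearly independent unit rows, a point $x_0$ and constants $c_*>0$, $\Lambda>1$ with the following property. If $b=0$ and ASPM always selects the first violated row, then

$$r_{i_k}(x_k)\ge t\max_ir_i(x_k)\qquad\text{and}\qquad r_{i_k}(x_k)\ge c_*\Lambda^k\qquad(k\ge0).$$

*Proof.* **The rows.** Take $J\ge3$ modules, indexed modulo $J$. Row $T$ of module $m-1$ serves as the entry row of module $m$. All Gram entries not yet specified are zero. Order the rows by their number $0,\dots,T$ within their module, breaking ties arbitrarily.

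The matrix $G$ is the sum of a block diagonal matrix $\succeq(1-\xi)I$ and a symmetric matrix whose absolute row sums are $O(\alpha)$, uniformly in $T$ and $J$. Fix $\alpha$ so small that $G\succ0$, Lemma B.2 applies, and $C_0\alpha^2\le\zeta/5$. In particular $|G_{ij}|\le1$.

Next fix $T>H$ with $\alpha^2\lambda^T\ge3$. Let $N\ge3$ be the total size of the $K+T$ hits in the model pass. The number $J$ is chosen last.

**The schedule.** Give row $T$ of module $0$ the initial residual $1$. Give the other rows of that module the initial residual $-\beta$, and all remaining rows the initial residual $0$. Lemma A.2 realizes these data.

Pass $0$ is a single hit of size $1$ on row $T$ of module $0$, at time $0$. For $m\ge1$, pass $m$ consists of the next $K+T$ steps, which hit the rows of module $m$ in the order of the model pass. Each hit has size equal to the signed residual of its row. We will show that the scheduled row is always the first violated one, so that this schedule is the run in the statement.

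Let $Z_m$ be the size of the last hit of pass $m$, and let $N_m$ be the sum of the absolute sizes of its hits. Thus $Z_0=N_0=1$. We prove by induction that

$$Z_m\ge2Z_{m-1},\qquad N_m\le NZ_m\qquad(m\ge1). \tag{11}$$

**Comparison with the model.** Consider the time window formed by passes $m,\dots,m+J-1$. By (7), in this window the residual of a row of module $m$ is the sum of three terms:

- (I) the contribution of the last hit of pass $m-1$ and of the hits of pass $m$;
- (II) its initial residual, plus the contribution of passes $l\le m-J+1$;
- (III) for row $T$ only, the contribution of pass $m+1$.

The initial residual has absolute value at most $\beta$, and it vanishes unless $m\ge J$. The induction hypothesis therefore bounds the absolute value of (II) by

$$2\beta\sum_{0\le l\le m-J+1}N_l\ \le\ \Theta:=2\beta N\,2^{3-J}Z_{m-1}.$$

Term (III) is zero during pass $m$. So the hits of pass $m$ are determined by the equations of the model pass, scaled by $Z_{m-1}$ and perturbed only by (II). The error $\Delta_i$ in its $i$th hit satisfies $|\Delta_i|\le\Theta+\beta\sum_{j<i}|\Delta_j|$. Hence the hit sizes, and the sums (I)+(II) throughout the window, differ from $Z_{m-1}$ times their model values by at most $(1+\beta)^{K+T}\Theta$.

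Relative to $Z_{m-1}$, this error tends to zero as $J\to\infty$, uniformly in $m$. We can thus fix one $J$ for which the following statements hold.

- Each hit of pass $m$ lies between $2/3$ and $2$ times its scaled model value.
- The strict inequalities in Lemma B.2(2) hold during pass $m$.
- After the last hit on a row in pass $m$, its sum (I)+(II) is negative for the rest of the window. For row $T$ it is at most $-\zeta Z_m/2$.

The first statement gives $Z_m\ge2Z_{m-1}$ and $N_m\le2NZ_{m-1}\le NZ_m$. This completes the induction.

**The scheduled row is the first violated row.** By Lemma B.2(4), term (III) is at most $2C_0\alpha^2Z_m\le2\zeta Z_m/5$. So after its last hit in pass $m$, each row of module $m$ stays satisfied until pass $m+J$ begins.

Before its first pass, each of the modules $1,\dots,J-1$ has zero residuals. It remains to check module $0$ before pass $J$. Its rows other than $T$ have residual at most $-\beta+h_k\le0$. Its row $T$ has residual $1-\delta\le0$ at time $1$. At times $k\ge2$ that residual is at most

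$$1-h_2+2\zeta/5\le-\gamma+2\zeta/5<0.$$

Consequently, during pass $m$ only module $m$ has violated rows. Within it, the scheduled row is violated and all earlier rows are satisfied. Its residual is at least $t$ times the largest one.

Finally, by (11), the hits of pass $m$ are at least a fixed positive multiple of $2^m$. We may take $\Lambda=2^{1/(K+T)}$. ∎

#### Step 4: The random rule

Let $a_1,\dots,a_{n-1}$ be the ordered rows of Lemma B.3. Add one coordinate, in which these rows and $x_0$ are zero, and let $a_n$ be its unit vector. The constraint $a_n^Tx\le0$ is never violated. The $n$ rows are linearly independent, so the system is strictly feasible.

Fix an integer $R\ge1+t^{-2s}/\varepsilon$. For $i<n$, list row $a_i$ exactly $R^{n-i}$ times. Then add so many copies of $a_n$ that the other rows form a fraction at most $(t^2-\theta)/\tau$ of the list. At every iterate the cap now satisfies

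$$C\le\theta f_{\max}+\tau\bar f\le t^2f_{\max}.$$

Suppose the iterates agree with those of Lemma B.3 up to time $k$, and let $a_i$ be the first violated row. Its loss is at least $t^2f_{\max}$, so all its copies lie in $\mathcal W$. Earlier rows have zero loss and are not in $\mathcal W$.

The later violated rows have at most $R^{n-i}/(R-1)$ copies in total. Each has at most $t^{-2s}$ times the sampling weight of a copy of $a_i$. So the rule selects a copy of $a_i$ with conditional probability at least $1-t^{-2s}/(R-1)\ge1-\varepsilon$.

With probability at least $(1-\varepsilon)^k$, the points $x_0,\dots,x_k$ are therefore those of Lemma B.3. On this event, $d(x_j)\ge\max_ir_i(x_j)\ge c_*\Lambda^j$ for all $j\le k$. The claim on moments follows by choosing $\varepsilon$ with $(1-\varepsilon)\Lambda^\ell>1$. ∎

### B.3 Proof of Theorem 6.4

All lower bounds on $\gamma^*$ follow from Lemma 5.2 and Theorem 6.1. For the upper bounds we exhibit profiles and apply Theorem 6.3. Excluding the single value $\gamma=\delta-1$ does not affect $\gamma^*$.

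*Part 1.* Let $\sigma_{\pm1}=(\theta^{-1/2}-1)/\delta$ and $\sigma_j=0$ for $|j|\ge2$. The assumption $\theta_1\le\theta<1$ says exactly that $0<\sigma_1\le1/2$, so $\sigma$ is a profile. At $\gamma_1=\sqrt\theta(1-\delta/2)$ we have

$$\Sigma(\gamma_1)=\frac{2-\sqrt\theta(2-\delta)}\delta=\frac{2(1-\gamma_1)}\delta=\sqrt\theta\,\Sigma(1).$$

Thus both inequalities in (5) become equalities at $\gamma_1$. Their left sides increase strictly with $\gamma$, so (5) holds for every $\gamma\in(\gamma_1,1)$.

*Part 2.* Let $\sigma_j=(1-|j|/M)^+$ with an integer $M\ge2$. This is a profile, because its Fourier transform is the Fejér kernel. As $M\to\infty$,

$$\beta\,\Sigma(\gamma)\to\frac{\delta(1+\gamma)}{(1-\gamma)^2},$$

and the limit exceeds $2$ when $\gamma>\gamma_0$. The second inequality in (5) is automatic for $\theta=0$.

*Part 3.* A profile that satisfies (5) at level $\theta_1$ also satisfies it at every lower level. This gives

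$$\gamma^*\le\sqrt{\theta_1}\,(1-\delta/2)=\frac{2-\delta}{2+\delta}.$$

For a fixed $\gamma>\gamma_0$, the profile from part 2 satisfies (5) for all sufficiently small $\theta$. This gives the limit. ∎

### B.4 Proof of Corollary 6.5

In the run of Lemma B.3, let $k$ be the first step of pass $m$, and consider the gate of module $m$. Before time $k$, its residual comes only from its initial value and from passes $l\le m-J+1$. A hit of pass $l$ precedes time $k$ by at most $(m-l)(K+T)$ steps. By (7) and (11), the sum of the gate's residuals over the times before $k$ has absolute value at most

$$2\beta(K+T)\sum_{0\le l\le m-J+1}(m-l)N_l\ \le\ 2\beta(K+T)N\,Z_{m-1}\sum_{i\ge J-1}i\,2^{1-i}.$$

Its residual at time $k$ is $w_k\ge\frac23\alpha\delta Z_{m-1}$. After enlarging $J$, the displayed bound is at most $w_k/2$ for every $m$. Then $\tilde x_k$ violates the gate by at least $c_*\Lambda^k/(2k+2)$.

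Since $f\ge\bar f\ge f_{\max}/q$, the system of Step 4 satisfies

$$\mathbb E f(\tilde x_k)\ge\frac{c_*^2\,\big((1-\varepsilon)\Lambda^2\big)^k}{8q\,(k+1)^2}$$

at these times. The right side is unbounded when $\varepsilon$ is small. ∎
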